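\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\sW}{\mathsf W}
\newcommand{\sH}{\mathsf H}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\title{Quantitative Universal Approximation on Every Compact Subset of a
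Hilbert Space via Ridgelet Coefficients of Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sonoda, Galimberti, Xu, Ishikawa and Ikeda proved that a continuous map on a
compact subset of a Hilbert space can be approximated by an integral network
with an explicit ridgelet coefficient. Their theorem does not bound the size of
that coefficient, or the width needed for a given accuracy. We bound both, for
all compact sets and all continuous Hilbert-valued targets. Suppose that the
set is covered by $n$ balls of radius $\eps$, and let $L\ge1$. A formula linear
in $n$ values of the target gives a coefficient that resolves the target at
scale $9L\eps$. Its total variation is at most $n^{1/2+1/L^2}$, up to powers of
the accuracy and of the radius of the set, with no dependence on any dimension.
For infinite-dimensional outputs the square root is necessary on every compact
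set, and a correction of order $1/L^2$ is necessary on some. For every
Lipschitz non-polynomial activation, and up to the same kind of factors, one
hidden layer of width $n^{2+\delta}$ then suffices for uniform approximation on
every compact set. Width $n^{1+\delta}$ suffices in mean square on every compact
set and uniformly on every convex one, and the exponent $1$ is optimal. In
particular, metric entropy of order $\eps^{-p}$ implies, with no further
hypothesis, the sharp rate $(\log N)^{-1/p}$ in the width $N$ for Lipschitz
operators.
\end{abstract}

\noindent\textbf{Keywords.} Ridgelet transform; operator learning; covering
number; Barron norm; Gaussian partition of unity; optimal approximation rate.
\par\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).} 41A25, 41A30,
41A46, 41A65, 68T07.

\section{Introduction}

This paper studies how large a ridgelet coefficient has to be in order to
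approximate a continuous map on a compact subset of a Hilbert space. The answer
is given by covering numbers, and it turns constructive universality into a
relation between width and accuracy.

\subsection{From the existence of a coefficient to its size}

Let $\cH$ and $\cY$ be Hilbert spaces of inputs and outputs. A network of width
$N$ with activation $\sigma$ is a map
\[
 x\longmapsto\sum_{l=1}^N v_l\,\sigma(\langle a_l,x\rangle-b_l),
 \qquad a_l\in\cH,\quad b_l\in\R,\quad v_l\in\cY .
\]
Sonoda, Galimberti, Xu, Ishikawa and Ikeda \cite{S} construct such networks in
three steps. A continuous target $f$ is approximated on a compact set $K$ by a
Fourier integral $f_g$ with spectral density $g$. The ridgelet coefficient
$\gamma_g$ writes $f_g$ as an integral of neurons. Sampling $N$ neurons from
$\gamma_g$ gives a network $f_N$. For Lipschitz $\sigma$, their universality
theorem \cite[Theorem~6.8]{S} bounds the uniform error on $K$ by
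\begin{equation}\label{eq:intro}
 \EE\|f-f_N\|_K\le\|f-f_g\|_K
 +\frac{8V}{\sqrt N}\bigl(|\sigma(0)|+\Lip(\sigma)RM_2\bigr).
\end{equation}
Here $R$ measures the radius of $K$, $V$ is the total variation of the
coefficient, and $M_2^2$ is its normalized second moment.

The density $g$ in that theorem comes from the Stone--Weierstrass theorem, so
$V$ and $M_2$ are only known to be finite. Consequently \eqref{eq:intro} does
not say which width achieves a given accuracy. The authors of \cite{S} point out
this limitation, and they ask for quantitative control of the first step on
regular classes of targets. We obtain such control for all continuous targets.

The usual route to a quantitative statement is to project $K$ onto a subspace of
dimension $d$ and to apply a finite-dimensional theorem, at a cost exponential
in $d$. A set covered by $n$ balls may require $d$ comparable to $n$, and that
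route then gives a width exponential in $n$. We show that a polynomial in $n$ is
always enough.

\subsection{Main results}

Let $\cN(K,\eps)$ be the covering number of $K$ and $\osc_f$ the modulus of
continuity of $f$ on $K$.

\paragraph{Size of the coefficient.}
Put $n=\cN(K,\eps)$. For $L\ge1$ and $0<\eta\le1/2$ we construct a density $g$,
linear in $n$ values of $f$, such that
\[
 \|f-f_g\|_K\le\osc_f(9L\eps)+4\eta\|f\|_K,
 \qquad
 V\le C\,\frac R\eps\Bigl(\frac n\eta\Bigr)^{1/2+1/L^2}\|f\|_K
\]
(Theorem~\ref{thm:main}). The constant does not depend on $K$ or $f$. The
product $VM_2$ is bounded as well, with an additional factor $\sqrt d$, where
$d\le n$ is the dimension of a subspace close to $K$. The class of activations
is that of \cite[Theorem~6.8]{S}. A width--accuracy relation for all continuous
targets follows (Corollary~\ref{cor:jackson}).

\paragraph{Optimality.}
For infinite-dimensional outputs, the square root of the covering number is a
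lower bound on every compact set, up to a constant change of scale and a power
of the accuracy. The factor $\sqrt d$ cannot be removed from the bound for
$VM_2$. The best exponent of $n$ valid for all compact sets is
$\frac12+\Theta(L^{-2})$ (Theorem~\ref{thm:lower}).

\paragraph{Width and metric entropy.}
Let $\sW_\infty(K,\eps)$ be the width needed to approximate all maps bounded by
$1$ and with Lipschitz constant at most $1$ to uniform accuracy $\eps\le1/2$.
For every Lipschitz non-polynomial activation, every compact $K$, and
$\dim\cY=\infty$,
\[
 \tfrac34\,\cN(K,4\eps)\le\sW_\infty(K,\eps)
 \le C_\delta(R/\eps)^8\,\cN(K,c_\delta\eps)^{2+\delta}.
\]
The exponent improves to $1+\delta$ if $K$ is convex, and for every $K$ if the
error is measured in mean square (Theorem~\ref{thm:width}). This determines the
order of $\log\sW_\infty$ when the metric entropy grows like a power of
$1/\eps$. It determines the exact asymptotics when the entropy varies slowly and
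grows faster than $\log(1/\eps)$ (Corollary~\ref{cor:rates}).

\paragraph{Scope.}
The powers of $R/\eps$ and $1/\eta$ are not optimized. Optimality refers to the
exponent of the covering number, which is the dominant factor on
infinite-dimensional sets such as smoothness balls. The upper bounds hold for
all output spaces. Most lower bounds use infinite-dimensional outputs; scalar
ones appear in Theorem~\ref{thm:lower}(ii) and Example~\ref{ex:ellipsoid}. For
the uniform width on a completely arbitrary compact set, a gap remains between
the exponents $1$ and $2$.

\subsection{Related work}

The closest work is \cite{S}. We use its direction measure, its representation
theorem and its sampling bound, the last of which continues Barron's method
\cite{Barron}. On a ball of $\R^m$, Bach \cite{Bach} bounds the variation norm
needed to approximate Lipschitz functions, with constants depending on $m$. Yang
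and Shi \cite{YS} bound the network error for a general operator through its
distance from a ball in a variation space. Theorem~\ref{thm:main} estimates a
distance of this kind for every continuous target.

For functionals on smoothness balls, Mhaskar and Hahm \cite{MH} and Song, Fan,
Chen and Zhou \cite{Song} obtain errors that are negative powers of
$\log M/\log\log M$, where $M$ counts parameters. For inputs in $L^2$,
Example~\ref{ex:holder} removes the factor $\log\log M$. Krylov and Penkin
\cite{KP} reduce a compact set to a subspace whose dimension is at most a
covering number. Liu and Shen \cite{LiuShen} quantify finite-dimensional
reductions in Banach spaces. The random-projection results of \cite{Cai,KWI}
require a nearly isometric linear embedding of the whole input set into low
dimension, which we do not assume. Dirksen, Genzel, Jacques and Stollenwerk
\cite{DGJS} use covering quantities to separate two sets with two random hidden
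layers. Lower bounds for general operator classes are due to Lanthaler and
Stuart \cite{LS} and, in terms of bits and metric entropy, to Lanthaler
\cite{Lan}.

Several ingredients are borrowed. Our partition of unity is a damped Gaussian
smoothing of the Nadaraya--Watson weights. The stability of Gaussian smoothing
under Euclidean perturbations, in any dimension, is familiar from certified
robustness \cite{CRK}. Bounding a Fourier norm by writing a function as a
convolution of two $L^2$ functions is classical \cite{Rudin}. The identity
\eqref{eq:sech} is the feature map of the $\chi^2$ kernel used by Vedaldi and
Zisserman \cite{VZ}. A trade-off with exponent $1/L^2$ also occurs in Euclidean
locality-sensitive hashing \cite{AI}. Lower bounds from bumps on a packing go
back to Kolmogorov and Tikhomirov \cite{KT}.

\subsection{Notation and organization}

The space $\cH$ is real, separable and infinite-dimensional, and $\cY$ is
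complex and separable. The set $K\subset\cH$ is nonempty and compact. We write
\[
 R:=\sup_{x\in K}\sqrt{\|x\|^2+1},\qquad
 \|f\|_K:=\sup_{x\in K}\|f(x)\|,\qquad
 \osc_f(r):=\sup_{\substack{x,x'\in K\\ \|x-x'\|\le r}}\|f(x)-f(x')\|.
\]
The covering number $\cN(K,\eps)$ counts closed balls of radius $\eps$ with
centres in $K$. We let $d(K,r)$ be the least $d\ge1$ such that $K$ lies within
distance $r$ of a $d$-dimensional linear subspace. Taking the span of the
centres shows that
\begin{equation}\label{eq:dn}
 d(K,r)\le\cN(K,\eps)\qquad(r\ge\eps).
\end{equation}
The orthogonal projection onto a subspace $E$ is $\Pi_E$. Fourier transforms are
$\rho^\sharp(\omega)=\int_\R\rho(t)e^{-it\omega}\dd t$ on $\R$ and
$\widehat u(\xi)=\int_Eu(z)e^{-i\langle z,\xi\rangle}\dd z$ on a
finite-dimensional $E$. Positive constants $c,C$ may change from line to line.

Section~\ref{sec:networks} states the results taken from \cite{S}.
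Section~\ref{sec:partition} constructs the partition of unity, and
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:lower} treats
its optimality and Section~\ref{sec:width} its consequences for the width.
Examples and open questions are in Sections~\ref{sec:examples}
and~\ref{sec:discussion}.

\section{Integral networks and ridgelet coefficients}\label{sec:networks}

This section fixes the objects to be estimated and records the three facts from
\cite{S} on which the proofs rely.

Fix $\alpha>0$ and an injective positive trace-class operator $P$ on $\cH$. With
$\mu_{2tP}$ the centred Gaussian law of covariance $2tP$, the direction and
parameter measures are
\[
 \nu_\alpha:=\int_0^\infty\mu_{2tP}\,t^{\alpha/2-1}\dd t,
 \qquad \lambda_\alpha:=\nu_\alpha\otimes\dd b .
\]
Throughout, $\sigma:\R\to\R$ is continuous, non-polynomial and of polynomial
growth. We fix a real Schwartz function $\rho$ with
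$\rho^\sharp\in C_c^\infty(\R\setminus\{0\})$ and
$\frac1{2\pi}\langle\sigma^\sharp,\rho^\sharp(-\,\cdot)|\cdot|^{-\alpha}\rangle=1$.
Such a filter exists by \cite[Lemma~5.2]{S}.

\begin{dfn}[Densities, coefficients and sampled networks]
A scalar \emph{test density} is a Fr\'echet-smooth function $\cH\to\C$ that
vanishes outside a bounded set and is bounded together with each of its
derivatives. A $\cY$-valued test density is a finite sum of scalar ones
multiplied by vectors. For such $g$ put
\[
 f_g(x):=\int_\cH e^{i\langle x,\xi\rangle}g(\xi)\,\nu_\alpha(\dd\xi),
 \qquad
 \gamma_g(a,b):=\frac1{2\pi}\int_\R
 \rho^\sharp(-\omega)g(\omega a)e^{i\omega b}\dd\omega,
\]
and define $V$ and $M_2$ by
\[
 V=\int\|\gamma_g\|\,\dd\lambda_\alpha,\qquad
 VM_2^2=\int(\|a\|^2+b^2)\|\gamma_g\|\,\dd\lambda_\alpha .
\]
With $(a_l,b_l)$ drawn independently from $\|\gamma_g\|\lambda_\alpha/V$, the
\emph{sampled network} is
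\[
 f_N(x):=\frac VN\sum_{l=1}^N
 \frac{\gamma_g(a_l,b_l)}{\|\gamma_g(a_l,b_l)\|}\,
 \sigma(\langle a_l,x\rangle-b_l).
\]
If $V=0$ we set $M_2=0$ and $f_N=0$.
\end{dfn}

\begin{prop}[Sonoda, Galimberti, Xu, Ishikawa and Ikeda]\label{prop:source}
\leavevmode
\begin{enumerate}
\item The measure $\nu_\alpha$ has full support and is finite on bounded sets.
For $\omega\ne0$ and Borel $F\ge0$,
\begin{equation}\label{eq:hom}
 \int F(\omega a)\,\nu_\alpha(\dd a)=|\omega|^{-\alpha}\int F\,\dd\nu_\alpha .
\end{equation}
\item For a test density $g$, the measure $\gamma_g\lambda_\alpha$ is finite,
has moments of all orders, and satisfies
\begin{equation}\label{eq:rep}
 f_g(x)=\int\sigma(\langle a,x\rangle-b)\,\gamma_g(a,b)\,
 \lambda_\alpha(\dd a,\dd b)\qquad(x\in\cH).
\end{equation}
\item If in addition $\sigma$ is globally Lipschitz, then
\[
 \EE\|f_N-f_g\|_K\le\frac{8V}{\sqrt N}
 \bigl(|\sigma(0)|+\Lip(\sigma)RM_2\bigr).
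\]
\end{enumerate}
\end{prop}

Part (i) is \cite[Lemma~3.2]{S}. Test densities are regular along rays by
\cite[Lemma~4.4(b)]{S}, so (ii) follows from
\cite[Theorems~4.5(iii) and~6.6]{S} and linearity. Part (iii) is
\cite[Theorem~6.5]{S}.

\section{A Gaussian partition of unity}\label{sec:partition}

To any $n$ points in a Euclidean space we attach nonnegative functions that
nearly sum to one close to those points. Their linear combinations have a
Fourier norm controlled by the $\ell^2$ norm of the coefficients, whatever the
dimension and the position of the points.

\begin{dfn}[Gaussian partition of unity]\label{def:partition}
Let $E$ be a Euclidean space of dimension $d\ge1$, let $z_1,\dots,z_n\in E$, and
let $s,A>0$. Write $\phi$ for the centred Gaussian density on $E$ with
covariance $s^2I$, and put $\Lambda(z):=\sum_j\phi(z-z_j)$. Define
\[
 \psi_j(x):=\int_E\phi(z-x)\,
 \frac{A\phi(z-z_j)}{\phi(z-x)+A\Lambda(z)}\,\dd z,\qquad x\in E .
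\]
\end{dfn}

Without the term $\phi(z-x)$ in the denominator, the functions $\psi_j$ would
sum to one on all of $E$. That term switches them off far from the points, and
it produces the factorization in the next proof.

\subsection{The Fourier norm}

\begin{lem}[Dimension-free Fourier bound]\label{lem:fourier}
There are $G_1,\dots,G_n\in L^1(E)$ with
$\psi_j(x)=\int_Ee^{i\langle x,\xi\rangle}G_j(\xi)\,\dd\xi$. For all
$v_1,\dots,v_n\in\cY$, the function $G=\sum_jG_jv_j$ satisfies
\[
 \int_E\|G\|\,\dd\xi\le B_0,\qquad
 \int_E\|\xi\|^2\|G\|\,\dd\xi\le\frac d{s^2}B_0,\qquad
 B_0:=\frac12\Bigl(A\sum_j\|v_j\|^2\Bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
The probability measure $m(\dd\tau)=\dd\tau/\cosh(\pi\tau)$ on $\R$ has
characteristic function $1/\cosh(t/2)$, and hence second moment $1/4$. Taking
$t=\log(p/q)$ gives
\begin{equation}\label{eq:sech}
 \frac{pq}{p+q}=\frac12\int_\R p^{1/2+i\tau}q^{1/2-i\tau}\,m(\dd\tau)
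 \qquad(p,q>0).
\end{equation}
Put
\[
 h(z):=\sum_j\frac{\phi(z-z_j)}{\Lambda(z)}\,v_j,\qquad
 u_\tau:=\phi^{1/2+i\tau},\qquad w_\tau:=(A\Lambda)^{1/2-i\tau}h .
\]
The moduli of $u_\tau$ and $w_\tau$ do not depend on $\tau$ and belong to
$L^1\cap L^2$. Apply \eqref{eq:sech} with $p=\phi(x-z)$ and $q=A\Lambda(z)$,
multiply by $h(z)$, and integrate in $z$. By Fubini's theorem,
\begin{equation}\label{eq:factor}
 \sum_j\psi_j(x)v_j=\frac12\int_\R(u_\tau*w_\tau)(x)\,m(\dd\tau).
\end{equation}
We have $\|u_\tau\|_2=1$. Since $h(z)$ is a convex combination of the $v_j$,
\[
 \|w_\tau\|_2^2=A\int_E\Lambda\|h\|^2\dd z
 \le A\sum_j\|v_j\|^2\int_E\phi(z-z_j)\,\dd z=4B_0^2 .
\]
The Cauchy--Schwarz inequality and the Hilbert-valued Plancherel theorem give
$(2\pi)^{-d}\|\widehat u_\tau\widehat w_\tau\|_1\le2B_0$. Fourier inversion
therefore applies to the continuous integrable function $u_\tau*w_\tau$. Thus
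\eqref{eq:factor} equals $\int_Ee^{i\langle x,\xi\rangle}G(\xi)\,\dd\xi$, where
\[
 G:=\frac1{2(2\pi)^d}\int_\R\widehat u_\tau\widehat w_\tau\,m(\dd\tau),
 \qquad \|G\|_1\le B_0 .
\]
This expression has the form $\sum_jG_jv_j$ with scalar $G_j$ independent of the
vectors.

For the second moment, put $\beta=\frac12+i\tau$. The function $u_\tau$ is a
multiple of $e^{-\beta\|z\|^2/(2s^2)}$, so $\widehat u_\tau$ is a multiple of
$e^{-s^2\|\xi\|^2/(2\beta)}$. As $\operatorname{Re}(1/\beta)=1/(2|\beta|^2)$,
the probability density $(2\pi)^{-d}|\widehat u_\tau|^2$ is centred Gaussian
with covariance $|\beta|^2s^{-2}I$. The mean of $\|\xi\|^4$ under it is
$d(d+2)|\beta|^4s^{-4}$. Cauchy--Schwarz now yields
\[
 \int_E\|\xi\|^2\|G\|\,\dd\xi
 \le B_0\frac{\sqrt{d(d+2)}}{s^2}\int_\R\bigl(\tfrac14+\tau^2\bigr)m(\dd\tau)
 =B_0\frac{\sqrt{d(d+2)}}{2s^2}\le\frac d{s^2}B_0 .\qedhere
\]
\end{proof}

\subsection{Localization}

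\begin{lem}[Total mass and decay]\label{lem:local}
Let $x\in E$ and $r_j:=\|x-z_j\|$. For every index $k$,
\[
 0\le1-\sum_j\psi_j(x)\le A^{-1}e^{r_k^2/s^2}.
\]
If $r_j>r_k$, then $\psi_j(x)\le e^{-(r_j-r_k)^2/(8s^2)}$.
\end{lem}

\begin{proof}
Let $Z$ be a standard Gaussian vector in $E$. The substitution $z=x+sZ$ gives
\[
 \psi_j(x)=\EE\frac{A\ell_j}{1+A\sum_l\ell_l},\qquad
 \ell_j:=\exp\Bigl(\frac{\langle Z,z_j-x\rangle}s-\frac{r_j^2}{2s^2}\Bigr).
\]
Hence $1-\sum_j\psi_j(x)=\EE(1+A\sum_l\ell_l)^{-1}$. This number is nonnegative
and at most $A^{-1}\EE\ell_k^{-1}=A^{-1}e^{r_k^2/s^2}$.

The fraction defining $\psi_j(x)$ is at most
$\min\{1,\ell_j/\ell_k\}\le(\ell_j/\ell_k)^\theta$ for $0\le\theta\le1$. Since
$\|z_j-z_k\|\le r_j+r_k$,
\[
 \psi_j(x)\le\exp\Bigl(
 \frac{\theta^2(r_j+r_k)^2-\theta(r_j^2-r_k^2)}{2s^2}\Bigr).
\]
Take $\theta=(r_j-r_k)/(2(r_j+r_k))$.
\end{proof}

\section{Quantitative universal approximation}\label{sec:main}

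The Fourier integrals of Section~\ref{sec:partition} live on a
finite-dimensional subspace. We first convert them into test densities with
controlled ridgelet coefficients, and then choose the parameters.

\subsection{From the Fourier norm to the ridgelet coefficient}

The first lemma uses the normalized bumps from the proof of
\cite[Theorem~6.8]{S}.

\begin{lem}[Transfer to the direction measure]\label{lem:transfer}
Let $E\subset\cH$ be finite-dimensional, let $G_1,\dots,G_n\in L^1(E)$, and let
$\eta'>0$. There are scalar test densities $g_1^0,\dots,g_n^0$ such that
\[
 \Bigl|f_{g_j^0}(x)-\int_Ee^{i\langle x,\xi\rangle}G_j(\xi)\,\dd\xi\Bigr|
 \le\eta'\qquad(\|x\|\le2R).
\]
Moreover, for all $v_j\in\cY$, the functions $g^0=\sum_jg_j^0v_j$ and
$G=\sum_jG_jv_j$ satisfy
\[
 \int\|\xi\|^q\|g^0\|\,\dd\nu_\alpha\le\int_E(\|\xi\|+1)^q\|G\|\,\dd\xi
 \qquad(q=0,2).
\]
\end{lem}

\begin{proof}
Choose a ball in $E$ outside which every $|G_j|$ has integral at most $\eta'/2$.
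Choose $0<\theta\le1/2$ with $4R\theta\|G_j\|_1\le\eta'/2$ for all $j$. Divide
the ball into finitely many nonempty Borel cells $Q_l$ of diameter at most
$\theta$, and pick $\xi_l\in Q_l$.

Let $\varphi\in C_c^\infty(\R)$ be positive on $(-1,1)$ and zero elsewhere. By
Proposition~\ref{prop:source}(i), a positive multiple $\varphi_l$ of
$\varphi(\|\xi-\xi_l\|^2/\theta^2)$ has $\nu_\alpha$-integral one. Put
\[
 g_j^0:=\sum_l\varphi_l\int_{Q_l}G_j\,\dd\xi .
\]
Every point of $\supp\varphi_l$ is within $2\theta\le1$ of every point of $Q_l$.
For $\|x\|\le2R$, the values of $e^{i\langle x,\cdot\rangle}$ at two such points
differ by at most $4R\theta$. This proves the first assertion. The second
follows by integrating $\|g^0\|\le\sum_l\varphi_l\int_{Q_l}\|G\|\,\dd\xi$
against $\|\xi\|^q\nu_\alpha$.
\end{proof}

An $L^1$ bound on a density does not control the decay of its coefficient in the
bias, which requires smoothness along rays. Averaging over dilations close to
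the identity supplies that smoothness. Fix a probability density
$\chi\in C_c^\infty((0,1))$, and put
$\chi_\kappa(t):=\kappa^{-1}\chi((t-1)/\kappa)$ for $0<\kappa\le1$.

\begin{lem}[Averaging over dilations]\label{lem:dilation}
If $g^0$ is a test density, so is
\[
 g(\xi):=\int_1^{1+\kappa}g^0(\xi/t)\,t^{-\alpha}\chi_\kappa(t)\,\dd t,
\]
and $f_g(x)=\int f_{g^0}(tx)\chi_\kappa(t)\,\dd t$. With $C$ depending only on
$\rho$ and $\alpha$, the coefficient $\gamma_g$ satisfies
\[
 V\le\frac C\kappa\int\|g^0\|\,\dd\nu_\alpha,\qquad
 VM_2^2\le\frac C\kappa\int(\|\xi\|^2+\kappa^{-2})\|g^0\|\,\dd\nu_\alpha .
\]
\end{lem}

\begin{proof}
Differentiation under the integral shows that $g$ is a test density. The formula
for $f_g$ follows from Fubini's theorem and \eqref{eq:hom} with $\omega=1/t$.

Let $\vartheta(t):=t^{1-\alpha}\chi_\kappa(t)$ on $[1,1+\kappa]$, extended by
zero. For $\omega\ne0$, the substitution $u=\omega/t$ gives
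$g(\omega a)=\int g^0(ua)\vartheta(\omega/u)\,\dd u/|u|$. Choose
$0<\omega_0<\omega_1$ with
$\supp\rho^\sharp\subset\{\omega_0\le|\omega|\le\omega_1\}$, and put
$J:=\{\omega_0/2\le|u|\le\omega_1\}$. Then
\[
 \gamma_g(a,b)=\int_Jg^0(ua)\,k_u(b)\,\frac{\dd u}{|u|},\qquad
 k_u(b):=\frac1{2\pi}\int_\R
 \rho^\sharp(-\omega)\vartheta(\omega/u)e^{i\omega b}\dd\omega .
\]
For $u\in J$, the smooth function
$\omega\mapsto\rho^\sharp(-\omega)\vartheta(\omega/u)$ is supported in an
interval of length at most $\omega_1\kappa$. Its derivative of order $l\le4$ is
bounded by $C\kappa^{-1-l}$. Estimating directly, and again after four
integrations by parts, gives $|k_u(b)|\le C\min\{1,|\kappa b|^{-4}\}$. Therefore
\[
 \int_\R|k_u|\,\dd b\le C\kappa^{-1},\qquad
 \int_\R b^2|k_u|\,\dd b\le C\kappa^{-3}.
\]
By \eqref{eq:hom}, for $q=0,2$,
\[
 \int\|a\|^q\|g^0(ua)\|\,\nu_\alpha(\dd a)
 =|u|^{-\alpha-q}\int\|\xi\|^q\|g^0\|\,\dd\nu_\alpha .
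\]
Since $J$ is compact and avoids zero, Tonelli's theorem gives both bounds.
\end{proof}

\subsection{The approximation theorem}

\begin{thm}[Universal approximation with a controlled coefficient]
\label{thm:main}
Let $K\subset\cH$ be compact, and let $0<\eps\le R$, $L\ge1$ and $0<\eta\le1/2$.
Let $x_1,\dots,x_n\in K$ be the centres of a cover by $n=\cN(K,\eps)$ balls of
radius $\eps$. Let $E$ be a subspace of finite dimension $d\ge1$ such that $K$
lies within distance $L\eps$ of $E$; by \eqref{eq:dn} one can take $d\le n$. Put
\[
 B:=(n/\eta)^{1/2+1/L^2}.
\]
There are scalar test densities $g_1,\dots,g_n$ such that, for every continuous
$f:K\to\cY$, the density $g=\sum_jg_jf(x_j)$ has the following properties.
\begin{enumerate}
\item $\|f-f_g\|_K\le\osc_f(9L\eps)+4\eta\|f\|_K$.
\item The map $f_g$ is the integral network \eqref{eq:rep}. Its coefficient has
moments of all orders, and
\[
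 V\le C\,\frac R\eps\,B\,\|f\|_K,\qquad
 VM_2\le C\Bigl(\frac R\eps\Bigr)^2B\sqrt{d\log(n/\eta)}\;\|f\|_K,
\]
where $C$ depends only on $\rho$ and $\alpha$.
\item If $\sigma$ is globally Lipschitz, then for every $N\ge1$,
\[
 \EE\|f-f_N\|_K\le\osc_f(9L\eps)+\biggl(4\eta+
 C\,\frac{R^3}{\eps^2}\,B\sqrt{\frac{d\log(n/\eta)}N}\biggr)\|f\|_K,
\]
where $C$ depends only on $\sigma$, $\rho$ and $\alpha$. The bound remains true
if every sampled direction $a_l$ is replaced by $\Pi_Ea_l$. In either case some
realization satisfies it.
\end{enumerate}
\end{thm}

Letting $\eps$ and $\eta$ tend to zero recovers assertions (i)--(iii) of
\cite[Theorem~6.8]{S}.

\begin{proof}
\emph{Step 1: construction.}
Use Definition~\ref{def:partition} with $z_j=\Pi_Ex_j$ and
\[
 s^2=\frac{2L^2\eps^2}{\log(n/\eta)},\qquad
 A=\eta^{-1}e^{4\eps^2/s^2}=\eta^{-1}(n/\eta)^{2/L^2}.
\]
Then $\sqrt{An}=B$. Take $G_j$ from Lemma~\ref{lem:fourier}, then $g_j^0$ from
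Lemma~\ref{lem:transfer} with $\eta'=\eta/n$, and finally $g_j$ from
Lemma~\ref{lem:dilation} with $\kappa=\eps/R$. None of these choices involves
$f$. The density $g$ is the dilation average of $g^0=\sum_jg_j^0f(x_j)$.

\emph{Step 2: the error.}
Let $x\in K$, $1\le t\le1+\kappa$ and $y=t\Pi_Ex$. Then $\|y-\Pi_Ex\|\le\eps$,
so $\|y-z_k\|\le2\eps$ for some $k$. Lemma~\ref{lem:local} gives
$0\le1-\sum_j\psi_j(y)\le\eta$. If $\|x-x_j\|>9L\eps$, then
\[
 \|y-z_j\|\ge\|x-x_j\|-2L\eps-\eps>4L\eps+2\eps,
\]
and the same lemma gives $\psi_j(y)\le e^{-2L^2\eps^2/s^2}=\eta/n$. In the
identity
\[
 f(x)-\sum_j\psi_j(y)f(x_j)
 =\Bigl(1-\sum_j\psi_j(y)\Bigr)f(x)+\sum_j\psi_j(y)\bigl(f(x)-f(x_j)\bigr),
\]
the first term has norm at most $\eta\|f\|_K$. The indices with
$\|x-x_j\|>9L\eps$ contribute at most $2\eta\|f\|_K$, and the others at most
$\osc_f(9L\eps)$.

Let $x'$ be either $x$ or $\Pi_Ex$. Then $\|tx'\|\le2R$, and
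$\langle tx',\xi\rangle=\langle y,\xi\rangle$ for $\xi\in E$. By
Lemma~\ref{lem:transfer}, $f_{g^0}(tx')$ is within $\eta\|f\|_K$ of
$\sum_j\psi_j(y)f(x_j)$. Averaging over $t$ against $\chi_\kappa$ gives
\begin{equation}\label{eq:both}
 \|f(x)-f_g(x')\|\le\osc_f(9L\eps)+4\eta\|f\|_K,
 \qquad x'\in\{x,\Pi_Ex\}.
\end{equation}
This contains (i).

\emph{Step 3: the coefficient.}
The representation and the finiteness of the moments are
Proposition~\ref{prop:source}(ii). For $v_j=f(x_j)$, Lemma~\ref{lem:fourier} has
$B_0\le\frac12B\|f\|_K$. Lemma~\ref{lem:transfer} then gives
\[
 \int\|g^0\|\,\dd\nu_\alpha\le B\|f\|_K,\qquad
 \int\|\xi\|^2\|g^0\|\,\dd\nu_\alpha\le\Bigl(\frac d{s^2}+1\Bigr)B\|f\|_K .
\]
Since $R,L\ge1$, we have $s^{-2}\le\kappa^{-2}\log(n/\eta)$. Also
$\log(n/\eta)\ge\log2$. Lemma~\ref{lem:dilation} therefore yields
\[
 V\le C\kappa^{-1}B\|f\|_K,\qquad
 VM_2^2\le C\kappa^{-3}d\log(n/\eta)\,B\|f\|_K .
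\]
The product $VM_2$ is the geometric mean of these two quantities, which proves
(ii).

\emph{Step 4: sampling.}
Apply Proposition~\ref{prop:source}(iii) on the compact set $K\cup\Pi_EK$, which
has the same value of $R$. Combine it with (ii) and \eqref{eq:both}. The map
$f_N\circ\Pi_E$ is the network with directions $\Pi_Ea_l$, so both versions of
(iii) follow. Some realization has error no larger than the expected error.
\end{proof}

\begin{cor}[Width and accuracy for all continuous targets]\label{cor:jackson}
Let $\sigma$ be globally Lipschitz. Suppose that $N^{-1/16}\le\eps\le R$ and
$\cN(K,\eps)\le N^{1/4}$. For every continuous $f:K\to\cY$ there is a network
$F$ of width $N$ with
\[
 \|f-F\|_K\le\osc_f(36\eps)+CR^3N^{-1/16}\|f\|_K,
\]
where $C$ depends only on $\sigma$. The directions can be taken in any
prescribed nonzero subspace $E$ such that $\dim E\le N^{1/4}$ and $K$ lies
within distance $4\eps$ of $E$.
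\end{cor}

\begin{proof}
Fix $\alpha=1$ and a filter for $\sigma$. Apply Theorem~\ref{thm:main}(iii) with
$L=4$, $\eta=N^{-1/16}/2$ and $d\le N^{1/4}$. The sampling term is at most
$CR^3\|f\|_K\sqrt{\log(2N)}$ times $N$ to the power
\[
 \tfrac18+\tfrac5{16}\cdot\tfrac9{16}+\tfrac18-\tfrac12
 =-\tfrac{19}{256}<-\tfrac1{16}.\qedhere
\]
\end{proof}

\section{Optimality of the coefficient bounds}\label{sec:lower}

We now bound $V$ and $VM_2$ from below for any choice of density, linear in the
target or not. In this section $g$ is any Borel element of
$L^1(\nu_\alpha;\cY)$ such that $\omega\mapsto g(\omega a)$ is smooth near
$\supp\rho^\sharp$ for every $a$, and such that $V$ and $M_2$ are finite. This
includes all densities allowed in \cite[Theorem~6.8]{S}.

\begin{lem}[The coefficient dominates the density]\label{lem:converse}
With $C$ depending only on $\rho$ and $\alpha$,
\[
 \int\|g\|\,\dd\nu_\alpha\le CV,\qquad
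 \int\|\xi\|\,\|g\|\,\dd\nu_\alpha\le CVM_2 .
\]
\end{lem}

\begin{proof}
Fix $\omega$ with $\rho^\sharp(-\omega)\ne0$. Fourier inversion gives
$|\rho^\sharp(-\omega)|\,\|g(\omega a)\|\le\int\|\gamma_g(a,b)\|\,\dd b$.
Integrate against $\nu_\alpha$ and against $\|a\|\nu_\alpha$, and use
\eqref{eq:hom}. In the second case, use also
$\int\|a\|\,\|\gamma_g\|\,\dd\lambda_\alpha\le VM_2$.
\end{proof}

We shall use two standard packing facts. First, a maximal subset of $K$ with
mutual distances greater than $2r$ is a $2r$-net. So $K$ contains
$m=\cN(K,2r)$ points $x_1,\dots,x_m$ with such distances. For unit vectors
$y_j\in\cY$, the map
\begin{equation}\label{eq:bumps}
 f(x)=\sum_{j=1}^m\bigl(r-\|x-x_j\|\bigr)_+\,y_j
\end{equation}
is bounded by $r$ and is $1$-Lipschitz. Indeed, the bumps have disjoint
supports, and if $x$ and $x'$ lie in the supports of different bumps $j$ and
$k$, then
\[
 \|f(x)-f(x')\|\le2r-\|x-x_j\|-\|x'-x_k\|\le\|x-x'\|.
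\]
Second, by comparison of volumes, the unit ball of $\R^k$ contains $2^k$ points
with mutual distances greater than $1/2$.

\begin{thm}[Lower bounds for the coefficient]\label{thm:lower}
Let $\dim\cY=\infty$, except in \textup{(ii)}, where $\cY=\C$. The constant
$c>0$ below depends only on $\rho$ and $\alpha$.
\begin{enumerate}
\item \emph{The square root.} For every compact $K$ and $r>0$ there is a
$1$-Lipschitz $f$ with $\|f\|_K\le r$ such that $\|f-f_g\|_K\le r/2$ implies
$V\ge cr\sqrt m$, where $m=\cN(K,2r)$.
\item \emph{Scalar targets.} The same holds for a real-valued $f$, with the
conclusion $V(1+M_2)\ge cr\sqrt m/(R\log(2m))$.
\item \emph{The factor $\sqrt d$.} Let $k\ge1$ and $1\le q\le2^k$ be integers.
In a subspace of dimension $d=2k$ there is a set $K$ of $n=2qk$ points of norm
at most $2$, with mutual distances greater than $1/2$, and a map $f$ with
$\|f\|_K=1$, such that $\|f-f_g\|_K\le1/2$ implies $VM_2\ge c\sqrt{nd}$.
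\item \emph{The correction $1/L^2$.} Let $L\ge1$ and $\eps=1/(36L)$. For
arbitrarily large $n$ there are a compact set $K$ in the ball of radius $2$ with
$\cN(K,\eps)=n$, and a map $f$ with $\|f\|_K=1$ and $\osc_f(9L\eps)=0$, such
that $\|f-f_g\|_K\le1/4$ implies
\[
 V\ge c\,n^{1/2+2^{-27}/L^2}.
\]
\end{enumerate}
\end{thm}

In the setting of (iv), Theorem~\ref{thm:main} with $\eta=1/16$ achieves the
error $1/4$ with $V\le CL\,n^{1/2+1/L^2}$. The best exponent is therefore
$\frac12+\Theta(L^{-2})$.

\begin{proof}
By Lemma~\ref{lem:converse} it suffices to bound the corresponding integrals of
$g$. Write $\|g\|_1=\int\|g\|\,\dd\nu_\alpha$.

\emph{(i).} Take \eqref{eq:bumps} with orthonormal $y_j$. By the Cauchy--Schwarz
and Bessel inequalities,
\[
 \frac{rm}2\le\operatorname{Re}\sum_j\langle f_g(x_j),y_j\rangle
 \le\int\sum_j|\langle g,y_j\rangle|\,\dd\nu_\alpha\le\sqrt m\,\|g\|_1 .
\]

\emph{(ii).} Take \eqref{eq:bumps} with independent random signs $y_j$, and put
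$T(\xi)=|\sum_jy_je^{i\langle x_j,\xi\rangle}|$. The contraction principle
\cite[Theorem~4.12]{LT} states that
$\EE\sup_t|\sum_jy_j\varphi(t_j)|\le2\EE\sup_t|\sum_jy_jt_j|$ when $\varphi$ is
$1$-Lipschitz, $\varphi(0)=0$, and $t$ ranges over a bounded subset of $\R^m$.
Applied to $\sin$ and $\cos-1$, it gives
\[
 \EE\sup_{\|\xi\|\le2^l}T(\xi)\le\sqrt m+4\cdot2^lR\sqrt m\qquad(l\ge0).
\]
For $\|\xi\|\ge m$ we have $T(\xi)\le\|\xi\|$. Summing over the unit ball and
the dyadic shells up to radius $m$, we obtain
\[
 \EE\sup_{\xi\in\cH}\frac{T(\xi)}{1+\|\xi\|}\le CR\sqrt m\log(2m).
\]
Fix signs for which the supremum obeys this bound. Then
\[
 \frac{rm}2\le\Bigl|\sum_jy_jf_g(x_j)\Bigr|
 \le CR\sqrt m\log(2m)\int(1+\|\xi\|)|g|\,\dd\nu_\alpha .
\]

\emph{(iii).} Let $e_1,\dots,e_k$ be orthonormal. In the unit ball of a
$k$-dimensional subspace orthogonal to them, choose $z_1,\dots,z_q$ with mutual
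distances greater than $1/2$. Put $K=\{z_l\pm e_j\}$ and
$f(z_l\pm e_j)=\pm y_{lj}$ with orthonormal $y_{lj}$. Then
\begin{align*}
 qk&\le\operatorname{Re}\sum_{l,j}
 \langle f_g(z_l+e_j)-f_g(z_l-e_j),y_{lj}\rangle\\
 &\le2\int\sum_{l,j}|\langle\xi,e_j\rangle|\,|\langle g,y_{lj}\rangle|\,
 \dd\nu_\alpha
 \le2\sqrt q\int\|\xi\|\,\|g\|\,\dd\nu_\alpha .
\end{align*}
It remains to note that $2k\sqrt q=\sqrt{nd}$. For $q=1$ this is a finite form
of the trace-class obstruction for linear maps in \cite{YS}.

\emph{(iv).} The idea is that low frequencies cannot distinguish the centres of
a dense packing, while high frequencies cancel when averaged over the balls.

Let $k\ge1$, $m=8k$ and $n=2^m$. In the unit ball of an $m$-dimensional subspace
$E$, choose $x_1,\dots,x_n$ with mutual distances greater than $1/2$. Let $K$ be
the union of the closed balls in $E$ with these centres and radius $\eps$. On
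the $j$th ball let $f=y_j$, with $y_j$ orthonormal. The balls are more than
$1/4=9L\eps$ apart, so $\cN(K,\eps)=n$ and $\osc_f(9L\eps)=0$. Suppose that
$\|f-f_g\|_K\le1/4$. We may assume $\|g\|_1\le n$, since otherwise the claim
holds.

Let $U=\eps Z/\sqrt{8m}$, where $Z$ is standard Gaussian in $E$. Markov's
inequality gives
\[
 \mathbb P(\|U\|>\eps)\le e^{-2m}\EE e^{\|Z\|^2/4}=e^{-2m}2^{m/2}\le5^{-m}.
\]
Put $D(\xi)=\exp(-\eps^2\|\Pi_E\xi\|^2/(16m))$. The vectors
\[
 w_j:=\EE f_g(x_j+U)
 =\int e^{i\langle x_j,\xi\rangle}D(\xi)g(\xi)\,\nu_\alpha(\dd\xi)
\]
then satisfy $\|w_j-y_j\|\le\frac14+(n+1)5^{-m}\le\frac13$.

Consider the subspace of $\C^n$ formed by the values at $x_1,\dots,x_n$ of the
polynomials on $E$ of degree at most $k$. Its dimension is at most
$\binom{9k}k\le(9e)^k\le n/2$. Let $Q$ be the orthogonal projection onto its
orthogonal complement, and put $e_\xi=(e^{i\langle x_j,\xi\rangle})_j\in\C^n$.
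If $\|\Pi_E\xi\|\le k/8$, Taylor's formula gives
\[
 \|Qe_\xi\|\le\sqrt n\,\frac{(k/8)^k}{k!}\le\sqrt n\,(e/8)^k\le\sqrt n\,e^{-k}.
\]
If $\|\Pi_E\xi\|>k/8$, then $D(\xi)\le e^{-\eps^2k/2^{13}}$. In both cases,
\begin{equation}\label{eq:damp}
 D(\xi)\|Qe_\xi\|\le\sqrt n\,e^{-\eps^2k/2^{13}}.
\end{equation}

For $v=(v_j)\in\cY^n$ define
$\ell(v)=\sum_{j,l}Q_{lj}\langle v_j,y_l\rangle$, with the inner product linear
in its first argument. We have $\ell((y_j))=\operatorname{tr}Q\ge n/2$. The
columns of $Q$ have norm at most one, so $|\ell(v)|\le\sum_j\|v_j\|$. Hence
$|\ell((w_j))|\ge n/2-n/3=n/6$. On the other hand, \eqref{eq:damp} gives
\[
 |\ell((w_j))|
 =\Bigl|\int D(\xi)\sum_l(Qe_\xi)_l\langle g(\xi),y_l\rangle\,
 \nu_\alpha(\dd\xi)\Bigr|
 \le\sqrt n\,e^{-\eps^2k/2^{13}}\|g\|_1 .
\]
Since $e^k\ge n^{1/8}$ and $\eps^2\ge2^{-11}L^{-2}$, we conclude that
$\|g\|_1\ge\frac16n^{1/2+2^{-27}/L^2}$.
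\end{proof}

\section{Width and metric entropy}\label{sec:width}

This section compares the width needed for Lipschitz targets with the covering
number of the input set. The activation $\sigma$ is now globally Lipschitz and
non-polynomial, as are ReLU and $\tanh$.

\begin{dfn}[Required width]
Consider all $1$-Lipschitz maps $f:K\to\cY$ with $\|f\|_K\le1$. Let
$\sW_\infty(K,\eps)$ be the least $N$ such that each of them is within $\eps$ of
a width-$N$ network, uniformly on $K$. Let $\sW_2(K,\eps)$ be the least $N$ such
that, for each of them and each Borel probability measure $\zeta$ on $K$, some
width-$N$ network is within $\eps$ in $L^2(\zeta;\cY)$. The weights are
unrestricted, and $\sW_2\le\sW_\infty$.
\end{dfn}

\subsection{Two ways to control the dimension factor}

\begin{lem}[Sampling with a bounded activation]\label{lem:net}
Suppose that $|\sigma|\le S$, and let $g$ be a test density. Then
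$\EE\|f_N(x)-f_g(x)\|^2\le S^2V^2/N$ for every $x$. For every $t>0$,
\[
 \EE\|f_N-f_g\|_K\le\frac{SV}{\sqrt N}\Bigl(1+\sqrt{2\log\cN(K,t)}\Bigr)
 +2t\Lip(\sigma)VM_2 .
\]
\end{lem}

\begin{proof}
The vector $f_N(x)$ is an average of $N$ independent Hilbert-valued variables
with mean $f_g(x)$ and norm at most $SV$. This gives the first assertion.

Changing one sample changes $X_x=\|f_N(x)-f_g(x)\|$ by at most $2SV/N$. The
bounded-differences estimate \cite[Theorem~6.2 and its proof]{BLM} gives
\[
 \log\EE e^{\theta(X_x-\EE X_x)}\le\frac{\theta^2S^2V^2}{2N}\qquad(\theta>0).
\]
By Jensen's inequality and optimization in $\theta$, the expected maximum of
$X_x-\EE X_x$ over a minimal $t$-net is at most $SV\sqrt{2\log\cN(K,t)/N}$. Also
$\EE X_x\le SV/\sqrt N$. Finally, the Lipschitz constant of $f_N-f_g$ is at most
$\Lip(\sigma)V(N^{-1}\sum_l\|a_l\|+M_2)$, whose mean is at most
$2\Lip(\sigma)VM_2$. This extends the bound from the net to $K$.
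\end{proof}

\begin{lem}[Convex sets are close to small subspaces]\label{lem:convex}
If $K$ is compact and convex, then $d(K,2k\eps)\le k\,\cN(K,\eps)^{1/k}$ for
every $\eps>0$ and every integer $k\ge1$.
\end{lem}

\begin{proof}
Choose points $u_1,u_2,\ldots\in K$, each at distance greater than $2k\eps$ from
the span of its predecessors, for as long as possible. By compactness the
process stops after some $m$ steps, and $d(K,2k\eps)\le\max\{m,1\}$. We may
assume $m\ge1$.

The points $k^{-1}\sum_j\beta_ju_j$, with nonnegative integers $\beta_j$ of sum
$k$, belong to $K$. For two different choices of $\beta$, let $j$ be the last
index at which they differ. The distance between the two points is at least
\[
 k^{-1}\dist\bigl(u_j,\operatorname{span}(u_1,\dots,u_{j-1})\bigr)>2\eps .
\]
Hence $\cN(K,\eps)\ge\binom{m+k-1}k\ge(m/k)^k$.
\end{proof}

\subsection{Upper and lower bounds}

\begin{thm}[Width in terms of covering numbers]\label{thm:width}
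For every $\delta>0$ there are $c,C>0$, depending only on $\delta$ and $\sigma$,
with the following properties. Let $K\subset\cH$ be compact, let $0<\eps\le1/2$,
and put $n=\cN(K,c\eps)$.
\begin{enumerate}
\item $\sW_2(K,\eps)\le C(R/\eps)^8n^{1+\delta}$.
\item With $t=c(\eps/R)^4n^{-2}$,
\[
 \sW_\infty(K,\eps)\le C(R/\eps)^8n^{1+\delta}
 \min\bigl\{d(K,\eps/36),\ 1+\log\cN(K,t)\bigr\}.
\]
In particular, $\sW_\infty(K,\eps)\le C(R/\eps)^8n^{2+\delta}$.
\item If $K$ is convex, then $\sW_\infty(K,\eps)\le C(R/\eps)^8n^{1+\delta}$.
\item If $\dim\cY=\infty$, then
$\sW_\infty(K,\eps)\ge\sW_2(K,\eps)\ge\frac34\cN(K,4\eps)$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: a bounded activation.}
For each $h\in\R$, the function $\sigma(\cdot+h)-\sigma$ is bounded and
Lipschitz. If all these functions were constant, then $\sigma-\sigma(0)$ would
be additive and continuous, hence linear. So one of them is nonconstant, and
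being bounded it is not a polynomial. One neuron with this activation is a
difference of two neurons with activation $\sigma$. At the cost of doubling the
width, we may therefore assume that $\sigma$ is bounded. Fix $\alpha=1$ and a
filter for it.

\emph{Step 2: upper bounds.}
Choose an even integer $L\ge2$ with $3/L^2+2/L\le\delta$. The asserted bounds
only increase when $c$ decreases, so it suffices to prove them with
$n=\cN(K,\eps/(36L))$. Apply Theorem~\ref{thm:main} with covering radius
$\eps/(36L)$, with $\eta=\eps/16$, and with $d=d(K,\eps/36)\le n$. It gives
$\|f-f_g\|_K\le\eps/2$.

Put $D=(R/\eps)^8n^{1+3/L^2}$. Since
\[
 B^2\log(n/\eta)\le C(n/\eta)^{1+3/L^2}\le C\eps^{-2}n^{1+3/L^2},
\]
Theorem~\ref{thm:main}(ii) implies
\[
 V\le C\eps\sqrt D,\qquad RVM_2\le C\eps\sqrt{Dd}.
\]
Integrate the first assertion of Lemma~\ref{lem:net} against $\zeta$. Once
$N\ge CD$, some realization of $f_N$ is within $\eps/2$ of $f_g$ in
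$L^2(\zeta;\cY)$. This proves (i).

By Proposition~\ref{prop:source}(iii), the uniform error $\eps/2$ is reached
once $N\ge CDd$. Moreover, $\sqrt{Dd}\le(R/\eps)^4n^2$, so the last term in
Lemma~\ref{lem:net} is at most $\eps/4$ when $c$ is small. That lemma then gives
the same error once $N\ge CD(1+\log\cN(K,t))$. This proves (ii). If $K$ is
convex, Lemma~\ref{lem:convex} with $k=L/2$ gives $d\le Ln^{2/L}$, and (iii)
follows.

\emph{Step 3: the lower bound.}
Take \eqref{eq:bumps} with $r=2\eps$ and orthonormal $y_j$, and let $\zeta$ be
uniform on its $m=\cN(K,4\eps)$ centres. A width-$N$ network takes values in a
subspace $\cY_0$ of dimension at most $N$, and
\begin{equation}\label{eq:trace}
 \sum_{j=1}^m\dist(y_j,\cY_0)^2\ge m-\dim\cY_0
\end{equation}
by Bessel's inequality. The squared error is thus at least $4\eps^2(m-N)/m$.
This exceeds $\eps^2$ unless $N\ge3m/4$.
\end{proof}

\begin{cor}[Sharp rates from the entropy alone]\label{cor:rates}
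Let $\dim\cY=\infty$, let $K$ be compact, and put $\sH(\eps)=\log\cN(K,\eps)$.
The following hold as $\eps\to0$.
\begin{enumerate}
\item If $\sH(\eps)\asymp\eps^{-p}$ with $p>0$, then
$\log\sW_\infty(K,\eps)\asymp\eps^{-p}$. Equivalently, the worst-case error at
width $N$ is of exact order $(\log N)^{-1/p}$.
\item If $\sH(\eps/2)/\sH(\eps)\to1$ and $\sH(\eps)/\log(1/\eps)\to\infty$, then
$\log\sW_\infty(K,\eps)\sim\sH(\eps)$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows by taking logarithms in Theorem~\ref{thm:width}(ii) and (iv).

In (ii), monotonicity and the first hypothesis give $\sH(c\eps)\sim\sH(\eps)$
for each fixed $c>0$, and also $\log\sH(t)=o(\log(1/t))$. For the value of $t$
in Theorem~\ref{thm:width}(ii), the second hypothesis gives
$\log(1/t)=O(\sH(\eps))$. The logarithms of $1+\sH(t)$ and of $(R/\eps)^8$ are
therefore $o(\sH(\eps))$. Thus
$\limsup\log\sW_\infty(K,\eps)/\sH(\eps)\le1+\delta$ for every $\delta>0$.
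Theorem~\ref{thm:width}(iv) gives the matching lower limit.
\end{proof}

\section{Examples of compact input sets}\label{sec:examples}

The first two examples are classical smoothness classes with scalar targets. The
third has the same entropy as an ellipsoid but is far from every subspace of
moderate dimension.

\begin{ex}[Functionals on a H\"older ball]\label{ex:holder}
Let $K$ be the unit ball of the H\"older space $C^\beta([-1,1]^m)$, regarded as
a subset of $L^2([-1,1]^m)$. Let $f:K\to[-1,1]$ satisfy $\osc_f(r)\le r^\lambda$
with $0<\lambda\le1$. For every Lipschitz non-polynomial activation there is a
network with one hidden layer, polynomials as directions, and at most $M$ real
parameters, whose uniform error is
\[
 O\bigl((\log M)^{-\beta\lambda/m}\bigr).
\]
For the same class, \cite[Theorem~2]{Song} gives
$O((\log M/\log\log M)^{-\beta\lambda/m})$ with ReLU networks of growing depth.
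\end{ex}

\begin{proof}
We have $\log\cN(K,\eps)\le C\eps^{-m/\beta}$ by \cite{KT}. So
Corollary~\ref{cor:jackson} applies for large $N$ with
$\eps=C'(\log N)^{-\beta/m}$ and a suitable $C'$. By Jackson's theorem, $K$ lies
within distance $Ck^{-\beta}$ of the polynomials of degree at most $k$ in each
variable. The directions can thus be taken in a polynomial space of dimension
$O(\log N)$. After taking real parts of the output weights, the network has
$O(N\log N)$ real parameters. Choose $N=\lfloor\sqrt M\rfloor$.
\end{proof}

\begin{ex}[Sobolev ellipsoids]\label{ex:ellipsoid}
Let $K=\{x\in\ell^2:\sum_jj^{2\beta}x_j^2\le1\}$ with $\beta>0$. For ReLU, the
order $\log\sW_\infty(K,\eps)\asymp\eps^{-1/\beta}$ already holds for scalar
targets.
\end{ex}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:width} and the classical estimate
$\log\cN(K,\eps)\asymp\eps^{-1/\beta}$ \cite{Mityagin}. For the lower bound we
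use the standard argument by VC dimension. The set $K$ contains the ball of
radius $m^{-\beta}$ in $\R^m$, hence $2^m$ points of $\R^m$ with mutual
distances greater than $2r$, where $r=m^{-\beta}/4$. If width $N$ approximates
all signed sums \eqref{eq:bumps} on these points within $r/2$, then the real
parts of the networks shatter the points. On $\R^m$ these networks have
$M=N(m+2)$ parameters, and their VC dimension is $O(M\log M)$ \cite{BHLM}. Hence
$\log N\ge cm$ for large $m$.
\end{proof}

\begin{ex}[A set with no efficient truncation]
Let $(e_{l,j})$ be orthonormal, let $\beta>0$, and put
\[
 K=\Bigl\{\sum_{l\ge1}2^{-l\beta}e_{l,j_l}:1\le j_l\le2^{2^l}\Bigr\}.
\]
Then $d(K,\eps)\ge\exp(c\eps^{-1/\beta})$ for small $\eps$, so a width bound
exponential in the truncation dimension is doubly exponential in
$\eps^{-1/\beta}$. Nevertheless,
$\log\sW_\infty(K,\eps)\asymp\eps^{-1/\beta}$ when $\dim\cY=\infty$.
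\end{ex}

\begin{proof}
The set is a continuous image of a product of finite sets, so it is compact.
Fixing $j_1,\dots,j_l$ divides it into at most $2^{2^{l+1}}$ pieces of diameter
$O(2^{-l\beta})$. Its projection onto the $l$th block consists of $2^{2^l}$
orthogonal vectors of length $2^{-l\beta}$. These two facts give
$\log\cN(K,\eps)\asymp\eps^{-1/\beta}$, so Corollary~\ref{cor:rates}(i) applies.
Projecting onto that block and using the real form of \eqref{eq:trace} gives
$d(K,2^{-l\beta-1})\ge\frac34\,2^{2^l}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We close by summarizing what is now known about the two terms of
\eqref{eq:intro} and what remains open.

\paragraph{Main results.}
The spectral approximation in the universality theorem of \cite{S} can be
carried out by a linear formula whose cost is governed by the covering number of
the input set. The optimal exponent of that number in the total variation is
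$\frac12+\Theta(L^{-2})$, where $L$ is proportional to the ratio between the
resolution and the covering radius. The constants are free of dimension because
the Fourier norm is estimated through two $L^2$ norms, and both reduce to the
total mass of Gaussian densities.

\paragraph{Position among related results.}
The lower bounds of \cite{LS,Lan} show that general Lipschitz operators are
expensive to approximate on the usual smoothness balls. Theorem~\ref{thm:width}
shows that, for Hilbert inputs, a single hidden layer never needs more than a
power of the covering number and of $R/\eps$. This holds however slowly the
Kolmogorov widths of the set decay.

\paragraph{Open problems.}
We do not know whether the exponent $2+\delta$ in Theorem~\ref{thm:width}(ii)
can be lowered to $1+\delta$ on every compact set. Theorem~\ref{thm:lower}(iii)
with $q=1$ shows that, for infinite-dimensional outputs, this cannot be achieved
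through a better estimate of $VM_2$ in \eqref{eq:intro}. The best constant in
front of $L^{-2}$ and the best powers of $R/\eps$ are also undetermined.

\end{document}
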